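\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Separating Inertia from Spillovers with Four Observations in the Additive Matrix Integer-Valued Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
The additive matrix integer-valued autoregressive (Add-MINAR) model was designed to separate the inertia of each cell of a count matrix from spillovers along rows and columns. Its existing theory requires a long series of matrices of fixed size. We study the expected number of events per cell that are due to inertia when the series is short and each of the $N=mn$ cells has its own autoregressive coefficient and intercept. If the row and column networks are undirected, an explicit quadratic statistic of four consecutive matrices is exactly unbiased and attains the minimax rate $N^{-1/2}$. It uses no knowledge of the networks and requires neither sparsity nor stationarity. Four is the smallest such number: even without spillovers, the minimax risk from three matrices is $\exp\{-\Theta(\log N/\log\log N)\}$. Unknown directed networks behave differently. No fixed number of matrices gives a consistent estimator if one dimension stays bounded, while four suffice once both dimensions are large compared with $\log N$.

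\section{Introduction}

Thinning models for counts began with the INAR(1) process of \citet{AlOsh1987}, and their multivariate theory was developed by \citet{Latour1997}. Building on the additive matrix autoregression of \citet{Zhang2024}, \citet{Cui2026} proposed the Add-MINAR model for counts indexed by two classifications, such as crime type and district. Their purpose is attribution. The model is meant to tell whether events in a cell are driven by other rows, by other columns, or by the cell's own past. They prove asymptotic normality of two least squares estimators for fixed dimensions $m,n$ as the length $T$ tends to infinity.

Many count arrays are wide and short, and then attribution is much harder. A cell may stay high because it excites itself, because its background rate is high, or because it is fed by other cells that stay high. The model has two free parameters in every cell and about $m^2+n^2$ spillover parameters. With $T$ fixed, no cell's own parameters can be estimated consistently. We ask whether the total contribution of inertia can still be measured, and from how many matrices.

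This is a form of the old problem of true and spurious contagion \citep{Bates1952}, and it is difficult even for independent units. \citet{Chamberlain2022} showed that conditional mean restrictions do not identify the average of a heterogeneous coefficient on a predetermined regressor in a short panel. \citet{Lee2026} derived bounds for this average, and \citet{Bonhomme2025} characterized the moment conditions that survive feedback and heterogeneity. \citet{Tang2026} obtain point identification from strictly exogenous covariates, which the Add-MINAR model does not have. The closest result is that of \citet{Pesaran2024}, who follow \citet{Robinson1978} and recover the mean autoregressive coefficient from autocovariances of first differences over four periods. We also use second moments of first differences. Their method requires independent units, stationary differences, and error variances independent of the coefficients. We need none of these conditions, and the last one is incompatible with Poisson thinning in general.

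For interacting units, \citet{Armillotta2024} study count autoregressions with a known network and common coefficients. \citet{Vu2025} use lagged covariances to learn the entries of a symmetric stable linear system started at zero from order $\log N$ observations. We do not know of an earlier root-$N$ result for the own-lag contribution with a fixed number of observations, unit-specific slopes and intercepts, and an unknown network.

This paper makes three contributions. First, if the row and column matrices are symmetric, then
\begin{equation}\label{eq:main}
\hat\tau=\frac1{mn}\sum_{i,j}\Bigl\{x_{1,ij}+x_{2,ij}-(x_{2,ij}-x_{1,ij})^2+(x_{1,ij}-x_{0,ij})(x_{3,ij}-x_{2,ij})\Bigr\}
\end{equation}
is exactly unbiased for the expected number of inertia events per cell. Its error is bounded in terms of third moments of the counts alone. Second, we show that this estimator is minimax rate optimal and that three matrices cannot give any polynomial rate. Third, we determine, up to a logarithm, the shapes $(m,n)$ for which consistent estimation remains possible under unknown directed spillovers.

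Section 2 defines the model and the target. Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

\medskip
\noindent{\it Notation.} Cells are indexed by $v=(i,j)$, and $N=mn$. We write $\Po(k;\lambda)=e^{-\lambda}\lambda^k/k!$ and $(k)_l=k(k-1)\cdots(k-l+1)$. The norm in $L^q$ is $\|\cdot\|_q$. The letter $\kappa$ denotes positive constants that may change from line to line. These constants, and those in $\lesssim$ and $\asymp$, depend only on $K$, $T$ and any fixed exponents in the statement. Put
\[
\ell_N=\frac{\log N}{\log\log N},\qquad \varrho=\frac{\log 2m}{n}+\frac{\log 2n}{m}.
\]

\section{Additive Matrix Integer-Valued Autoregressive Model}

\subsection{Model Specification}

We use Model (III) of \citet{Cui2026},
\[
\bX_t=\mathbf A\circledast\bX_{t-1}+\bX_{t-1}\circledast\mathbf B^\top+\mathbf C\circledast\!\cdot\,\bX_{t-1}+\mathbf E_t .
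\]
All thinnings are independent and Poisson, and the entries of $\mathbf E_t$ are independent Poisson variables with mean matrix $\mathbf D$. The parameter matrices are nonnegative, and $\mathbf A$ and $\mathbf B$ have zero diagonals. We observe $T$ matrices $\bX_0,\dots,\bX_{T-1}$.

Let $\mathbf x_t,\mathbf c,\mathbf d$ be the vectorizations of $\bX_t,\mathbf C,\mathbf D$, and let $\cF_t=\sigma(\bX_0,\dots,\bX_t)$. Given $\cF_{t-1}$, the entries of $\mathbf x_t$ are independent Poisson variables with mean vector
\begin{equation}\label{eq:model}
\bm\lambda_t=\mathbf d+\bm\Phi\mathbf x_{t-1},\qquad \bm\Phi=\bS+\operatorname{diag}(\mathbf c),\qquad \bS=\mathbf I_n\otimes\mathbf A+\mathbf B\otimes\mathbf I_m .
\end{equation}
The spillover matrix $\bS$ has zero diagonal. Write $\by_t=\mathbf x_t-\mathbf x_{t-1}$ and $\bm\varepsilon_t=\mathbf x_t-\bm\lambda_t$.

\subsection{The Contribution of Inertia}

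The term $\mathbf C\circledast\!\cdot\,\bX_1$ counts the events at time 2 that are produced by earlier events in the same cell. It is not observed. Given $\bX_0$, its expected size per cell is
\[
\tau=\frac1N\sum_v c_v\lambda_{1,v}.
\]
This is our target. Dividing it by the mean count per cell at time 2 gives the share of events due to inertia. For a stationary process, $\E\tau=N^{-1}\sum_vc_v\E x_{t,v}$.

\subsection{Parameter Classes}

Fix $K\ge2$. The class $\mathcal P$ consists of all parameters and all fixed initial matrices such that, for every $v$,
\[
x_{0,v}\le K,\qquad K^{-1}\le d_v\le K,\qquad \sum_u\Phi_{vu}\le K .
\]
The undirected subclass $\mathcal U\subset\mathcal P$ has symmetric $\mathbf A$ and $\mathbf B$. The subclass $\mathcal Z\subset\mathcal U$ has $\mathbf A=\mathbf B=\mathbf 0$. For any of these classes $\mathcal C$, define
\[
R_T(\mathcal C)=\inf_{\tilde\tau}\sup_{\mathcal C}\E|\tilde\tau-\tau|,
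\]
where the infimum is over all estimators based on $T$ matrices.

\section{Parameter Estimation}

\subsection{The Determinant Estimator}

For vectors $\mathbf f_1,\mathbf f_2$, put
\begin{align*}
\psi_v(\mathbf f_1,\mathbf f_2)&=x_{1,v}+x_{2,v}-(y_{2,v}-f_{1,v})y_{2,v}+(y_{3,v}-f_{2,v})y_{1,v},\\
\hat\tau(\mathbf f_1,\mathbf f_2)&=N^{-1}\sum_v\psi_v(\mathbf f_1,\mathbf f_2).
\end{align*}
When the spillovers are known, we use $\hat\tau_{\bS}=\hat\tau(\bS\by_1,\bS\by_2)$.

Differencing removes $d_v$. The last two terms of $\psi_v$ form a $2\times2$ determinant, which cancels the part of the differences that is proportional to $c_v$. What remains has mean $c_v\lambda_{1,v}$ minus two noise variances. For Poisson counts, $x_{1,v}+x_{2,v}$ is unbiased for the sum of these variances.

The network enters only through its antisymmetric part, because
\begin{equation}\label{eq:anti}
\hat\tau_{\bS}=\hat\tau+N^{-1}\by_2^\top(\bS-\bS^\top)\by_1,
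\end{equation}
where $\hat\tau=\hat\tau(\mathbf 0,\mathbf 0)$ is the statistic \eqref{eq:main}.

\subsection{Unknown Directed Spillovers}\label{sec:pilot}

For directed networks we estimate $\bS\by_t$, $t=1,2$, from $\bX_{t-1},\bX_t,\bX_{t+1}$. Suppose that $\varrho\le1$. Let $L=1+\log(1/\varrho)$, and let $\bar\by_t$ be $\by_t$ with each entry clipped to $[-L,L]$. Define
\[
w_v=\mathbf 1\{y_{t,v}=0\},\qquad z_v=w_vx_{t+1,v}-x_{t,v}\mathbf 1\{y_{t,v}=1\}.
\]
Let $\hat\bS_t$ solve the convex quadratic program
\begin{equation}\label{eq:qp}
\min_{\bS'}\ \sum_v\bigl\{w_v(\bS'\bar\by_t)_v^2-2z_v(\bS'\bar\by_t)_v\bigr\}.
\end{equation}
Here $\bS'=\mathbf I_n\otimes\mathbf A'+\mathbf B'\otimes\mathbf I_m$, where $\mathbf A'$ and $\mathbf B'$ are nonnegative with zero diagonals and row sums at most $K$. Set $\hat{\mathbf f}_t=\hat\bS_t\bar\by_t$. The resulting estimator is $\hat\tau(\hat{\mathbf f}_1,\hat{\mathbf f}_2)$.

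The criterion combines two known devices. Units whose regressor does not change are unaffected by their own slope, as in \citet{Graham2012}. The second term of $z_v$ then removes the unknown intensity through the identity of \citet{Robbins1956} and \citet{Chen1975}:
\begin{equation}\label{eq:stein}
\E\{Yg(Y-1)\}=\lambda\,\E g(Y),\qquad Y\sim\mathrm{Poisson}(\lambda).
\end{equation}

\section{Theory}

The first theorem places no restriction on the size of the parameters.

\begin{theorem}\label{t:id}
Let \eqref{eq:model} hold with arbitrary nonnegative parameters and any initial law with finite third moments. Then, for every cell,
\[
\E\{\psi_v(\bS\by_1,\bS\by_2)\mid\bX_0\}=c_v\lambda_{1,v}.
\]
Moreover, there is an absolute constant $\kappa_0$ such that
\[
\E(\hat\tau_{\bS}-\tau)^2\le\frac{\kappa_0}{N^2}\sum_v\sum_{t=0}^3\E x_{t,v}^3 .
\]
If $\mathbf A$ and $\mathbf B$ are symmetric, then $\hat\tau_{\bS}$ equals the statistic $\hat\tau$ in \eqref{eq:main}.
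\end{theorem}

The first assertion uses only that $\mathbf x_t$ has conditional mean $\bm\lambda_t$ and conditional covariance $\operatorname{diag}(\bm\lambda_t)$. This covariance restriction is information that is absent from the model of \citet{Chamberlain2022}.

\begin{corollary}\label{c:long}
Let $T\ge4$, and suppose that $\E x_{t,v}^3\le M$ for all $t,v$. The average of $\hat\tau_{\bS}$ over the $T-3$ windows of four consecutive matrices estimates the corresponding average of $\tau$ with mean squared error at most $12\kappa_0M/\{N(T-3)\}$. For the stationary process with $d_v\le K$ and row sums of $\bm\Phi$ at most $\rho<1$, one may take $M=\{(K+1)/(1-\rho)\}^3$.
\end{corollary}

The next theorem determines how many matrices are needed.

\begin{theorem}\label{t:four}
The following hold for all $m,n$, with $N$ sufficiently large in (ii).
\begin{enumerate}
\item[(i)] $R_2(\mathcal Z)\ge1/4$.
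\item[(ii)] There are constants $\kappa_1,\kappa_2>0$ such that
\[
e^{-\kappa_1\ell_N}\le R_3(\mathcal Z)\le e^{-\kappa_2\ell_N}.
\]
The same bounds hold for $R_3(\mathcal P)$ when $\min(m,n)\ge N^\eta$ for a fixed $\eta>0$.
\item[(iii)] For every fixed $T\ge4$, $R_T(\mathcal U)\asymp R_T(\mathcal Z)\asymp N^{-1/2}$. The rate is attained by \eqref{eq:main}.
\end{enumerate}
\end{theorem}

Thus an unknown undirected network costs nothing in rate. For directed networks, the two-way structure of the model becomes essential.

\begin{theorem}\label{t:dir}
For every fixed $T\ge4$ and $0<\alpha<1/4$,
\[
N^{-1/2}+\min(m,n)^{-3/2}\ \lesssim\ R_T(\mathcal P)\ \lesssim\ \varrho^{\alpha}.
\]
When $\varrho\le1$, the upper bound is attained by $\hat\tau(\hat{\mathbf f}_1,\hat{\mathbf f}_2)$, which uses four matrices. In particular, uniformly consistent estimation is impossible if $\min(m,n)$ stays bounded, and it is possible if $\min(m,n)/\log N\to\infty$.
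\end{theorem}

All the lower bounds use parameters for which $\bm\Phi$ has row sums at most $3/4$, so they are not caused by instability. When $\min(m,n)\ge N^\eta$, Theorems \ref{t:four} and \ref{t:dir} show that four is also the smallest number of matrices giving a polynomial rate in the directed model.

\begin{example}
Let $m=1$, so that $\bm\Phi$ is an arbitrary nonnegative $n\times n$ matrix with bounded row sums. If it is symmetric, there are $n(n+3)/2$ unknown parameters, and $4n$ counts determine $\tau$ to within order $n^{-1/2}$. Without symmetry, the minimax risk stays bounded away from zero as $n\to\infty$, for every fixed $T$.
\end{example}

It matters that $\tau$ weights each coefficient by the number of events on which it acts.

\begin{proposition}\label{p:unw}
For every fixed $T$ and all large $N$, the minimax risk over $\mathcal Z$ for the unweighted mean $N^{-1}\sum_vc_v$ is at least $e^{-\kappa\ell_N}$.
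\end{proposition}

\section{Conclusion}

The contribution of inertia in the Add-MINAR model can be measured without estimating any cell's own parameters. For undirected spillovers, it can also be measured without estimating the network. Four matrices are necessary and sufficient for the parametric rate. For directed spillovers, consistency from a fixed number of matrices requires both dimensions to grow.

The results have several limits. The exact rate in the directed case is not determined, and the two conditions for consistency differ by a logarithm. The lower bounds concern fixed initial matrices, and a stationary start may carry more information. We use independent Poisson innovations, so the general innovation covariance also considered by \citet{Cui2026} is not covered. Finally, we have not divided the remaining events among rows, columns and background.

\appendix
\section{Proofs of the Upper Bounds}

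\subsection{Proofs of Theorem \ref{t:id} and Corollary \ref{c:long}}

Condition on $\bX_0$, so that all moments are finite. For $t\ge1$,
\[
\by_{t+1}=\bm\Phi\by_t+\bm\varepsilon_{t+1}-\bm\varepsilon_t .
\]
Fix $v$ and drop it from the notation. Then $y_{t+1}-(\bS\by_t)_v=cy_t+\varepsilon_{t+1}-\varepsilon_t$. The two terms $cy_1y_2$ cancel in $\psi=\psi_v(\bS\by_1,\bS\by_2)$, which leaves
\[
\psi=x_1+x_2-(\varepsilon_2-\varepsilon_1)y_2+(\varepsilon_3-\varepsilon_2)y_1 .
\]
Put $h_t=\varepsilon_t^2-x_t$. Given $\cF_{t-1}$, this variable has mean zero and variance $2\lambda_t^2$, and it is uncorrelated with $\varepsilon_t$. Put $F=\lambda_2-\lambda_1$ and $\bar F=\E(F\mid\cF_0)$. Then
\[
y_2=F+\varepsilon_2-\varepsilon_1,\qquad F=\bar F+c\varepsilon_1+(\bS\bm\varepsilon_1)_v .
\]
Substitution gives $\psi-c\lambda_1=U_1+U_2+U_3$, where
\begin{align*}
U_1&=-h_1+\varepsilon_1F-c\lambda_1=(c-1)h_1+(\bar F+c)\varepsilon_1+\varepsilon_1(\bS\bm\varepsilon_1)_v,\\
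U_2&=-h_2-\varepsilon_2(\lambda_1+\lambda_2-x_0-x_1),\\
U_3&=\varepsilon_3y_1 .
\end{align*}
Each $U_t$ is $\cF_t$-measurable and has mean zero given $\cF_{t-1}$. For $U_1$ this uses $S_{vv}=0$. This proves unbiasedness.

The sums $M_t=\sum_vU_{t,v}$ are orthogonal. Conditional independence of the cells gives
\[
\E M_3^2=\sum_v\E(\lambda_3y_1^2),\qquad
\E M_2^2=\sum_v\E\{2\lambda_2^2+\lambda_2(\lambda_1+\lambda_2-x_0-x_1)^2\}.
\]
Given $\cF_0$, the variables $h_{1,v}$, $\varepsilon_{1,v}$ and $\varepsilon_{1,u}\varepsilon_{1,v}$ $(u<v)$ are mutually orthogonal. Hence
\begin{align*}
\E(M_1^2\mid\cF_0)&=\sum_v\{2(c-1)^2\lambda_1^2+(\bar F+c)^2\lambda_1\}+\sum_{u<v}(S_{uv}+S_{vu})^2\lambda_{1,u}\lambda_{1,v}\\
&\le\sum_v\{2\lambda_1^2+2(\lambda_1+1)\E(F^2\mid\cF_0)\},
\end{align*}
because $\E(F^2\mid\cF_0)=\bar F^2+c^2\lambda_1+\sum_uS_{vu}^2\lambda_{1,u}$. Also $F^2\le\lambda_1^2+\lambda_2^2$.

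All three bounds are therefore controlled, with absolute constants, by monomials of degree two or three in the nonnegative variables $x_{t,v}$ and $\lambda_{t,v}$. Apply the arithmetic--geometric mean inequality, and note that $\E\lambda_{t,v}^j\le\E x_{t,v}^j\le\E x_{t,v}^3$ for $j=2,3$. This gives the variance bound. The last assertion of the theorem follows from \eqref{eq:anti}.

For the corollary, the error in the window starting at time $s$ is $\cF_{s+3}$-measurable and has mean zero given $\cF_s$. Its second moment is at most $4\kappa_0M/N$. Errors with starting times in the same residue class modulo 3 are orthogonal, which gives the first claim.

A Poisson variable has third moment at most $(\lambda+1)^3$. Therefore
\[
\max_v\|x_{t,v}\|_3\le K+1+\rho\max_v\|x_{t-1,v}\|_3 .
\]
Start at zero and let $t\to\infty$. The law converges to the stationary law, and Fatou's lemma gives the stated $M$. \qed

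\subsection{Estimating the Change in Spillovers}

We first record a moment bound. Over $\mathcal P$, for fixed $t$ and $\theta>0$,
\begin{equation}\label{eq:exp}
\max_v\E e^{\theta x_{t,v}}\lesssim1,\qquad \max_v\E e^{\theta\lambda_{t,v}}\lesssim1 .
\end{equation}
This follows by induction from $\E e^{\theta x_{t,v}}=\E\exp\{(e^\theta-1)\lambda_{t,v}\}$ and the convexity bound
\[
\exp\Bigl(\theta\sum_u\Phi_{vu}x_u\Bigr)\le1+\sum_u(\Phi_{vu}/K)e^{\theta Kx_u}.
\]
With Theorem \ref{t:id}, it proves the upper bound in Theorem \ref{t:four}(iii).

\begin{lemma}\label{l:pilot}
Let $\varrho\le1$, $t\in\{1,2\}$ and $0<\alpha<1/4$. There is a finite $q=q(\alpha)$ such that, over $\mathcal P$ and for any random variables $W_v$,
\[
\frac1N\sum_v\E\bigl|W_v(\hat{\mathbf f}_t-\bS\by_t)_v\bigr|\lesssim\varrho^\alpha\max_v\|W_v\|_q .
\]
\end{lemma}

\begin{proof}
Write $\by=\by_t$ and $\bar\by=\bar\by_t$. Put $\mathbf e=(\hat\bS_t-\bS)\bar\by$ and $\mathbf b=\bS(\by-\bar\by)$, so that $\hat{\mathbf f}_t-\bS\by=\mathbf e-\mathbf b$. We have $|e_v|\le4KL$. By \eqref{eq:exp}, $\|b_v\|_2\lesssim e^{-L}\le\varrho$.

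\emph{Step 1: the basic inequality.} On the event $w_v=1$ we have $\lambda_{t+1,v}=\lambda_{t,v}+(\bS\by)_v$. Hence
\[
z_v=w_v(\bS\by)_v+w_v\varepsilon_{t+1,v}+\zeta_v,\qquad \zeta_v=\lambda_{t,v}w_v-x_{t,v}\mathbf 1\{y_v=1\}.
\]
Given $\cF_{t-1}$, the variable $\zeta_v$ depends only on $x_{t,v}$, and it has mean zero by \eqref{eq:stein}. Since $\bS$ is feasible in \eqref{eq:qp},
\begin{equation}\label{eq:basic}
\sum_vw_ve_v^2\le2\sum_ve_v(w_vb_v+w_v\varepsilon_{t+1,v}+\zeta_v).
\end{equation}

\emph{Step 2: uniform bounds.} Let $\mathcal D$ consist of the matrices $\Delta=\mathbf I_n\otimes\mathbf A'+\mathbf B'\otimes\mathbf I_m$ in which $\mathbf A',\mathbf B'$ have zero diagonals and absolute row sums at most $2K$. It contains $\hat\bS_t-\bS$. It is the convex hull of a set $\mathcal D_0$ with at most $(2m)^m(2n)^n=e^{N\varrho}$ elements.

We use the following consequence of symmetrization and the sub-Gaussian maximal inequality \citep{Boucheron2013}. If the $\xi_v$ are independent and centered, and $\mathcal G$ is a finite set of vectors with entries bounded by $B$, then
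\begin{equation}\label{eq:max}
\E\max_{\mathbf g\in\mathcal G}\Bigl|\sum_v\xi_vg_v\Bigr|\le2B\Bigl\{2\log(2|\mathcal G|)\sum_v\E\xi_v^2\Bigr\}^{1/2}.
\end{equation}
Applying this conditionally on $\cF_t$ gives
\[
\E\sup_{\Delta\in\mathcal D}\Bigl|\sum_vw_v\varepsilon_{t+1,v}(\Delta\bar\by)_v\Bigr|\lesssim LN\sqrt\varrho .
\]

Now suppose that, given $\cF_{t-1}$, each $\xi_v$ is a centered function of $x_{t,v}$, and that $\E\xi_v^2\lesssim1$. We claim that
\begin{equation}\label{eq:dec}
\begin{aligned}
\E\sup_{\Delta\in\mathcal D}\Bigl|\sum_v\xi_v(\Delta\bar\by)_v\Bigr|&\lesssim LN\sqrt\varrho,\\
\E\sup_{\Delta,\Delta'\in\mathcal D}\Bigl|\sum_v\xi_v(\Delta\bar\by)_v(\Delta'\bar\by)_v\Bigr|&\lesssim L^2N\sqrt\varrho .
\end{aligned}
\end{equation}
By linearity in each argument, the suprema may be taken over $\mathcal D_0$. We decouple with independent fair coins $\omega_v\in\{0,1\}$. Put
\[
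g_v=\sum_{u,u'}a_{uu'}(1-\omega_u)(1-\omega_{u'})\Delta_{vu}\Delta'_{vu'}\bar y_u\bar y_{u'},
\]
where $a_{uu}=4$ and $a_{uu'}=8$ for $u\ne u'$. Since $\Delta_{vv}=\Delta'_{vv}=0$, the second sum in \eqref{eq:dec} equals $\E_\omega\sum_v\omega_v\xi_vg_v$. Move $\E_\omega$ outside the supremum by Jensen's inequality. Then condition on $\cF_{t-1}$, on $\omega$, and on all $x_{t,u}$ with $\omega_u=0$. The $g_v$ are now fixed and satisfy $|g_v|\lesssim L^2$, so \eqref{eq:max} applies. The first bound follows in the same way with $g_v=4\sum_u(1-\omega_u)\Delta_{vu}\bar y_u$.

Let $p_v=\E(w_v\mid\cF_{t-1})=\Po(x_{t-1,v};\lambda_{t,v})$. Use \eqref{eq:dec} with $\xi_v=\zeta_v$ in the first line and $\xi_v=p_v-w_v$ in the second. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:weighted}
N^{-1}\sum_v\E(p_ve_v^2)\lesssim L^2\sqrt\varrho .
\end{equation}

\emph{Step 3: removing the weights.} Fix $\beta\in(4\alpha,1)$. We have $\E p_v^{-\beta}\lesssim1$. For $t=1$, this holds because $p_v$ is bounded below. For $t=2$, we have $p_v^{-1}\le e^{\lambda_{2,v}}K^{x_{1,v}}x_{1,v}!$. The bound then follows from H\"older's inequality, \eqref{eq:exp}, and
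\[
\E(x_{1,v}!)^{\beta'}\le\sum_k(K+K^2)^k(k!)^{\beta'-1}<\infty\qquad(\beta<\beta'<1).
\]
Now $|e_v|\le(p_ve_v^2)^{\beta/2}p_v^{-\beta/2}(4KL)^{1-\beta}$. Apply H\"older's inequality to $N^{-1}\sum_v\E$ with exponents $2/\beta$, $2$ and $q=2/(1-\beta)$. By \eqref{eq:weighted},
\[
N^{-1}\sum_v\E|W_ve_v|\lesssim L\varrho^{\beta/4}\max_v\|W_v\|_q\lesssim\varrho^\alpha\max_v\|W_v\|_q .
\]
The Cauchy--Schwarz inequality handles $\mathbf b$.
\end{proof}

\subsection{Upper Bound in Theorem \ref{t:dir}}

If $\varrho>1$, the bound is trivial because $\tau$ is bounded. Otherwise,
\[
|\hat\tau(\hat{\mathbf f}_1,\hat{\mathbf f}_2)-\hat\tau_{\bS}|\le\frac1N\sum_v\bigl\{|y_{2,v}(\hat{\mathbf f}_1-\bS\by_1)_v|+|y_{1,v}(\hat{\mathbf f}_2-\bS\by_2)_v|\bigr\}.
\]
Apply Lemma \ref{l:pilot}, \eqref{eq:exp} and Theorem \ref{t:id}, and note that $N^{-1/2}\lesssim\varrho$. \qed

\subsection{Upper Bounds in Theorem \ref{t:four}(ii)}

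Let $H=K+K^2$, so that $K^{-1}\le\lambda_{1,v}\le H$. Fix a cell with initial value $x$. For an integer $r\ge1$, define
\[
G(k)=\sum_{l=0}^r\binom rl(-H)^{-l}(k)_l,\qquad h(k)=k-x\binom kxG(k-x),
\]
where the last term is zero for $k<x$. Then $h(x)=0$. For $Y\sim\mathrm{Poisson}(\lambda)$,
\[
\E h(Y)=\lambda-x\frac{\lambda^x}{x!}\Bigl(1-\frac\lambda H\Bigr)^r .
\]
Put $g(k)=h(k)/(k-x)$ for $k\ne x$, and $g(x)=0$. Since $\lambda_2=\lambda_1+cy_1+(\bS\by_1)_v$,
\begin{multline*}
g(x_1)\{x_2-(\bS\by_1)_v\}-x_1g(x_1-1)\\
=c\,h(x_1)+\{\lambda_1g(x_1)-x_1g(x_1-1)\}+g(x_1)\varepsilon_2 .
\end{multline*}
Estimate $\tau$ by the average of the left side over the cells.

The expression in braces on the right has mean zero by \eqref{eq:stein}. The first two terms on the right are independent across cells. The last terms are centered and independent given $\cF_1$. Also $|g(k)|,|h(k)|\le(K+1)(1+k)^{r+K}$, so by \eqref{eq:exp} each term has $L^q$ norm at most $(\kappa r)^r$ for any fixed $q$. For known $\bS$, the risk is therefore
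\[
\lesssim\{1-(KH)^{-1}\}^r+(\kappa r)^rN^{-1/2}.
\]
For unknown $\bS$, replace $\bS\by_1$ by $\hat{\mathbf f}_1$, which uses only three matrices. By Lemma \ref{l:pilot}, this adds at most $(\kappa r)^r\varrho^{1/5}$.

Take $r=\lfloor a\ell_N\rfloor$, so that $(\kappa r)^r=N^{a+o(1)}$. The choice $a=1/4$ proves the bound for $\mathcal Z$. If $\min(m,n)\ge N^\eta$, the choice $a=\eta/10$ proves it for $\mathcal P$. \qed

\section{Proofs of the Lower Bounds}

We use Le Cam's method with two priors; see \citet[Chapter 2]{Tsybakov2009}. Suppose that two priors on the class give data laws at total variation distance at most $1/2$. Suppose also that the prior means of the target differ by $2\delta_0$, and that its prior standard deviations are at most $\delta_0/6$. Then
\begin{equation}\label{eq:lecam}
\text{the minimax risk is at least }\delta_0/16 .
\end{equation}
Indeed, the test that selects the prior mean nearer to the estimate has two error probabilities whose sum is at least $1/2$. By Chebyshev's inequality, the target is within $\delta_0/2$ of its mean with probability at least $7/8$ under each prior. Under one of the priors, the estimation error is therefore at least $\delta_0/2$ with probability at least $1/8$.

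\subsection{Lower Bounds in Theorem \ref{t:four}(i) and (iii)}

Take $\bS=\mathbf 0$ and identical cells. If $x_0=1$, the choices $(c,d)=(0,1)$ and $(c,d)=(1/2,1/2)$ give the same law of $\bX_1$. Their targets are $0$ and $1/2$. This proves (i).

For (iii), take $x_0=0$ and $d=1$, and compare $c=0$ with $c=\delta$. The targets differ by $\delta$. The Kullback--Leibler divergence from $\mathrm{Poisson}(a)$ to $\mathrm{Poisson}(b)$ is at most $(a-b)^2/b$. The divergence between the data laws is thus at most $2TN\delta^2$. Choose $\delta$ to be a small multiple of $N^{-1/2}$, and apply Pinsker's inequality and \eqref{eq:lecam}. \qed

\subsection{Lower Bound in Theorem \ref{t:four}(ii) and Proposition \ref{p:unw}}

We find a functional at intensity zero that annihilates the likelihood but not the target. We then move it into the parameter space by polynomial extrapolation. This last step is a form of the moment matching method of \citet{Lepski1999} and \citet{Wu2016}.

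Take $\bS=\mathbf 0$ and $x_0=1$. Parametrize a cell by $(\lambda,c)\in[1,2]\times[0,1/2]$, with $d=\lambda-c$. The probability that $(x_1,x_2)=(j,k)$ is
\[
P_{jk}(\lambda,c)=\Po(j;\lambda)\,\Po\bigl(k;\lambda+c(j-1)\bigr),
\]
which is an entire function of $(\lambda,c)$. Choose a smooth function $\phi$, compactly supported in $(0,1/2)$, with $\int\phi=0$ and $\int c\,\phi(c)\,dc=1$. Define
\[
\mathcal E(F)=\int\phi(c)\,(F+\partial_\lambda F+\partial_cF)(0,c)\,dc .
\]
Then $\mathcal E(1)=0$ and $\mathcal E(c\lambda)=1$. Moreover, $\mathcal E(P_{jk})=0$ for all $j,k$:
\begin{itemize}
\item For $j=0$, we have $P_{0k}=e^{-\lambda}\Po(k;\lambda-c)$, which $1+\partial_\lambda+\partial_c$ annihilates.
\item For $j=1$, the integrand is $\phi(c)\Po(k;0)$, which integrates to zero.
\item For $j\ge2$, the function $P_{jk}$ is divisible by $\lambda^2$.
\end{itemize}

Let $r\ge4$, and let $L_0,\dots,L_r$ be the Lagrange polynomials for the nodes $1+l/r$, $0\le l\le r$. Define the signed measure
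\[
\nu=\sum_{l=0}^r\delta_{1+l/r}(d\lambda)\otimes\bigl\{L_l(0)(\phi-\phi')(c)+L_l'(0)\phi(c)\bigr\}\,dc .
\]
Integration by parts shows that $\int F\,d\nu=\mathcal E(F)$ whenever $F$ is a polynomial of degree at most $r$ in $\lambda$ with smooth coefficients in $c$. We have
\[
|L_l(0)|\le\frac{(2r)^r}{l!(r-l)!},\qquad |L_l'(0)|\le r|L_l(0)|.
\]
Hence the total variation norm satisfies $\|\nu\|\le\kappa^r$. Since $\nu$ has total mass zero, $\pi_\pm=2\nu_\pm/\|\nu\|$ are probability measures, where $\nu_\pm$ are the positive and negative parts of $\nu$. Their means of $c\lambda$ differ by $2/\|\nu\|\ge\kappa^{-r}$.

For complex $z$, we have $\sum_k|\Po(k;z)|=e^{|z|-\operatorname{Re}z}$. Since $c(j-1)\ge-1/2$, it follows that
\[
\sum_{j,k}|P_{jk}(\lambda,c)|\le e^{4r+1}\qquad\text{for }|\lambda|=r .
\]
By Cauchy's formula, the absolute values of the coefficients of $\lambda^l$ in the $P_{jk}$ sum to at most $e^{4r+1}r^{-l}$. The Taylor polynomial of $P_{jk}$ of degree $r$ at $\lambda=0$ has $\nu$-integral $\mathcal E(P_{jk})=0$. Only the remainders contribute. Thus the two mixture laws of one cell have total variation distance
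\[
\frac1{\|\nu\|}\sum_{j,k}\Bigl|\int P_{jk}\,d\nu\Bigr|\le e^{4r+1}\sum_{l>r}(2/r)^l\le e^{4r+1}(2/r)^r .
\]
For $r=\lceil2\ell_N\rceil$, this is $N^{-2+o(1)}$.

Draw the $N$ cells independently from $\pi_+$, or independently from $\pi_-$. The distance between the two data laws tends to zero. The prior standard deviations of $\tau$ are at most $N^{-1/2}=o(\kappa^{-r})$. Now \eqref{eq:lecam} gives the lower bound for $\mathcal Z$, and hence also for $\mathcal P$.

For Proposition \ref{p:unw}, take $x_0=0$ and $\lambda=d$, and use $\mathcal E(F)=\int\phi(c)F(0,c)\,dc$. At $\lambda=0$, the path is identically zero whatever the value of $c$. Hence $\mathcal E$ annihilates every path probability, while $\mathcal E(c)=1$. On $|\lambda|=r$, the absolute values of the path probabilities sum to at most $e^{2Tr}$. Repeat the argument with $\nu=\sum_l\delta_{1+l/r}(d\lambda)\otimes L_l(0)\phi(c)\,dc$ and the same $r$. \qed

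\subsection{Lower Bound in Theorem \ref{t:dir}}

Put $J=T-1$. We first show that a time-varying background can conceal inertia exactly. We then produce such backgrounds with a directed network.

\begin{lemma}\label{l:null}
For $\theta=(c,\mu_1,\dots,\mu_J)$, let $P_\theta$ be the law of $(x_1,\dots,x_J)$ when $x_0=0$ and, given the past, $x_t\sim\mathrm{Poisson}(\mu_t+cx_{t-1})$. Let $\Omega\subset(0,\infty)^{J+1}$ be nonempty and open. There is a bounded function $\nu$, compactly supported in $\Omega$, such that
\[
\int P_\theta(x)\nu(\theta)\,d\theta=0\quad\text{for every path }x,\qquad \int c\mu_1\,\nu(\theta)\,d\theta>0 .
\]
\end{lemma}

\begin{proof}
Define $u_J=s_J-1$ and $u_t=s_te^{cu_{t+1}}-1$ for $t<J$. Backward conditioning gives the generating function
\[
G=\E\prod_ts_t^{x_t}=\exp\Bigl(\sum_t\mu_tu_t\Bigr).
\]
We have $\partial_cu_J=0$ and
\[
\partial_cu_t=(1+u_t)(u_{t+1}+c\,\partial_cu_{t+1}).
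\]
By induction, $\partial_cu_t=Q_t(c,u_1,\dots,u_J)$ for a polynomial $Q_t$, each monomial of which contains some $u_{t'}$ with $t'>t$. The $u_t$ do not depend on $\mu$, and $\partial_{\mu_t}G=u_tG$. Therefore the operator
\[
\mathcal L=\partial_c-\sum_t\mu_tQ_t(c,\partial_{\mu_1},\dots,\partial_{\mu_J})
\]
annihilates $G$. Taking coefficients in $s$ shows that it annihilates every $P_\theta(x)$.

Each monomial of each $Q_t$ differentiates in some $\mu_{t'}$ with $t'\ge2$. Hence $\mathcal L(c\mu_1)=\mu_1>0$. Take $\nu=\mathcal L^*\varphi$, where $\mathcal L^*$ is the formal adjoint and $\varphi\ge0$ is a nonzero smooth function with compact support in $\Omega$.
\end{proof}

The term $N^{-1/2}$ in Theorem \ref{t:dir} follows from Theorem \ref{t:four}(iii). By transposition, we may assume that $m\le n$. If $n/m$ is bounded, then $m^{-3/2}\lesssim N^{-1/2}$. We may therefore assume that $n/m$ exceeds a sufficiently large constant depending on $T$.

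\emph{Step 1: the construction.} Let $\mathbf A=\mathbf 0$. Choose $J+1$ disjoint groups of source columns, indexed by $g=0,\dots,J$, each of size $n_0=\lfloor n/(2J+2)\rfloor$. The remaining $n_1\ge n/2$ columns are receivers.

Source columns receive no spillovers. Fix distinct $\gamma_1,\dots,\gamma_J\in(0,1/2)$. In row 1 of group $g\ge1$, the cells have $(x_0,c,d)=(0,\gamma_g,1-\gamma_g)$, so their mean at time $t$ is $1-\gamma_g^t$. All other source cells have $(x_0,c,d)=(1,0,1)$, and their mean is always 1.

A receiver column puts weight $a_g/n_0$ on each column of group $g$, where $a_g>0$ and $\sum_{g=0}^Ja_g=1/4$. It puts no weight elsewhere. Its cells have $x_0=0$ and $d=1$. Its cell in row 1 has $c\in(0,1/2)$, and its other cells have $c=0$. The values of $c$ and $(a_g)$ may differ between receiver columns. All these parameters belong to $\mathcal P$.

Let $z_{t,i,g}$ be the average of row $i$ over group $g$ at time $t$, for $0\le t<J$. Let $z$ be the array of these averages, and put $z^*=\E z$. The source cells are independent with bounded variances, so the Euclidean norm satisfies
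\[
\E|z-z^*|^2\le\sigma^2:=\kappa m/n .
\]
Given the source paths, the receiver cells are independent. A receiver cell in row $i$ has the law in Lemma \ref{l:null}, with background $1+\sum_ga_gz_{t-1,i,g}$ at time $t$.

At $z=z^*$, this background equals $5/4$ in every row $i\ge2$. In row 1 it equals
\[
\mu_t=\frac54-\sum_{g=1}^Ja_g\gamma_g^{t-1},\qquad t=1,\dots,J .
\]
The Vandermonde matrix $(\gamma_g^{t-1})$ is invertible. We can therefore parametrize a receiver column by $\theta=(c,\mu_1,\dots,\mu_J)$, which ranges over a bounded open set $\Omega$. Since $z=z^*$ at time 0, the column contributes exactly $c\mu_1$ to $N\tau$.

\emph{Step 2: the priors.} Let $\pi_0$ be the uniform density on $\Omega$. Take $\nu$ from Lemma \ref{l:null}, scaled so that $|\nu|\le\pi_0$. Summing over paths gives $\int\nu=0$. For $0<\delta\le1/2$, draw the receiver parameters independently from $\pi_+$, or independently from $\pi_-$, where $\pi_\pm=\pi_0\pm\delta\nu$.

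Let $P_\theta^z$ be the conditional law of one receiver column, and let $P_\pm^z$ be its two mixtures. At $z=z^*$, the law of the rows $i\ge2$ does not depend on $\theta$. Lemma \ref{l:null} thus gives $\int P_\theta^{z^*}\nu\,d\theta=0$, and hence
\[
P_+^z-P_-^z=2\delta\int(P_\theta^z-P_\theta^{z^*})\nu\,d\theta,\qquad P_-^z\ge\frac12\int P_\theta^z\pi_0\,d\theta .
\]
The Cauchy--Schwarz inequality yields
\[
\chi^2(P_+^z\,\|\,P_-^z)\le8\delta^2\sup_\theta\chi^2(P_\theta^{z^*}\,\|\,P_\theta^z)\le8\delta^2\bigl(e^{|z-z^*|^2}-1\bigr).
\]
For the second inequality, apply
\[
1+\chi^2\{\mathrm{Poisson}(a)\,\|\,\mathrm{Poisson}(b)\}=e^{(a-b)^2/b}
\]
to each transition. All receiver intensities are at least 1. Their differences under $z$ and $z^*$ do not depend on the receiver's path, and the squared differences sum to at most $|z-z^*|^2$.

\emph{Step 3: conclusion.} With probability at least $7/8$, we have $|z-z^*|^2\le8\sigma^2\le1$. On this event, the divergence for all receiver columns together is at most $\exp(128n\delta^2\sigma^2)-1$. Choose $\delta$ to be a sufficiently small multiple of $m^{-1/2}$. The conditional total variation distance is then at most $1/4$. The sources have the same law under both priors, so the distance between the full data laws is at most $3/8$.

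The prior means of $\tau$ differ by
\[
\frac{2\delta n_1}{N}\int c\mu_1\nu\,d\theta\gtrsim m^{-3/2}.
\]
The prior standard deviations are $\lesssim\sqrt n/N=m^{-3/2}\sqrt{m/n}$. They meet the condition for \eqref{eq:lecam} when $n/m$ is large enough. This proves $R_T(\mathcal P)\gtrsim m^{-3/2}$. \qed

\end{document}
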